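\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\lead}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\done}{\hfill$\square$\par\medskip}
\newcommand{\late}{\rho_{\mathrm{late}}}
\newcommand{\dett}{\rho_{\mathrm{det}}}
\newcommand{\EE}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\title{The Privacy Cost of Writing an Audit Receipt\\Without Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An audit recorder publishes a receipt, keeps one of $k$ private states for exact recovery, and is scored against a context disclosed later. The linear program of Alpay and Alpay for the optimal guessing factor lets the recorder toss coins. We determine how much the coins can be worth. Over all finite instances with exogenous contexts, the largest ratio of the deterministic optimum to the randomized optimum is $(1/2+o(1))\sqrt k$ as $k\to\infty$. A sparse table of attributes attains this ratio. Conversely, every randomized recorder can be replaced by one partition that loses at most this factor on all contexts at once, however many facts there are. The advantage decays under repetition. If a memoryless recorder is called $t$ times on the same one of $n$ facts, the ratio is at most $16k^{2/t}(1+\ln n)$. A lattice example shows that the exponent $2/t$ is optimal up to a factor $O(\log 2t)$. For each fixed $\varepsilon>0$ the lattice also has randomized factor at most $1+\varepsilon$ and deterministic factor $\exp(\Omega((\log n/\log\log n)^{1/3}))$. When the randomized factor is at most two, the deterministic factor is always at most $\exp(O(\sqrt{\log n}))$.
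\end{abstract}

\section{Introduction}
A recorder hides a fact by naming a short list that contains it. The position in the list goes to a confidential store. An archive reader later learns a class containing the fact and compares it with the list. Alpay and Alpay \cite{AA} showed that the best way to draw the list solves a fractional covering program. Their encoder draws afresh on every call. They warn that several receipts for one fact may disclose more than a single receipt. A recorder that always writes the same receipt for the same fact is immune to this attack and needs no random source. We ask how much privacy it gives up.

Take the six cipher suites of \cite{AA}, arranged in two rows and three columns, with three private states. The reader will learn a row or a column. The optimal randomized recorder has guessing factor $8/5$. Publishing the row gives factor $2$. No deterministic recorder does better, since factor one would force all six suites to share a receipt. If the randomized recorder is called again and again on one suite, its receipts eventually identify that suite and its factor rises to $3$.

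Sections~\ref{sec:lower} and~\ref{sec:upper} contain the main result. The worst ratio between the two optima is $(1/2+o(1))\sqrt k$ for $k$ private states. In bits, giving up the coins can add $\frac12\log_2k-1+o(1)$ to the leakage and can never add more. Section~\ref{sec:repeat} shows that $\lceil\log_2k\rceil$ receipts for one fact reduce the ratio to a logarithm of the number of facts. Section~\ref{sec:lattice} shows that this count is nearly optimal, and that the ratio can be large even when the randomized recorder leaks almost nothing.

\subsection{Security experiment}
We use the late game of \cite{AA}. An instance consists of a set $V$ of $n$ facts, a family $\EE$ of nonempty contexts whose union is $V$, and a capacity $k\le n$. The context is exogenous: given the fact, it is independent of the recorder's coins. A recorder is a channel $W(r\mid x)$ with finitely many receipts. Exact recovery from $k$ private states is possible precisely when each receipt has positive probability on at most $k$ facts. We call such a channel \emph{admissible}.

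Suppose the recorder is called $t$ times on one fact with fresh coins. Each receipt must be decodable with its own private state. The reader sees all $t$ receipts and knows that they concern the same fact. For a nonempty $e\subseteq V$ put
\[
 L_t(W,e)=\sum_{r_1,\ldots,r_t}\ \max_{x\in e}\ \prod_{i=1}^tW(r_i\mid x),
 \qquad
 \rho_t=\inf_{W\text{ admissible}}\ \max_{e\in\EE}L_t(W,e).
\]
The logarithm of $L_t$ is the maximal leakage \cite{IWK} of the receipts within $e$. The case $t=1$ is the optimum of \cite{AA}, so we write $\late=\rho_1$.

A deterministic admissible recorder is a partition $\PP$ of $V$ into parts of size at most $k$. We call this a \emph{$k$-partition}. Its score on $e$, for every $t$, is the number $\PP(e)$ of parts that meet $e$. Put
\[
 \dett=\min_{\PP}\ \max_{e\in\EE}\PP(e).
\]
Discarding a receipt cannot raise the score, so $\late=\rho_1\le\rho_2\le\cdots\le\dett$. The ratio $\dett/\late$ is the integrality gap of the program in \cite[Thm.~1]{AA}. It is at most $k$, because $|e|\le kL_1(W,e)$.

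We use three forms of the Chernoff bound. Let $Y$ be a sum of independent indicators with mean $\mu$. For $0<\theta\le1$ and $s>0$, the events $Y\ge(1+\theta)\mu$, $Y\le(1-\theta)\mu$ and $Y\ge s$ have probabilities at most $\exp(-\theta^2\mu/3)$, $\exp(-\theta^2\mu/2)$ and $(3\mu/s)^s$. In the first and third bounds $\mu$ may be any upper bound on the mean.

\section{When coins are worth half of the private bits}\label{sec:lower}
Let a fact be a record with $q$ attributes, and let a context disclose one attribute. A natural receipt publishes all attributes but one. It is harmless unless the later context concerns the omitted attribute. A randomized recorder makes that coincidence rare for every fact. In a sparse table a deterministic recorder has no comparable defence.

\lead{Theorem 1} For every sufficiently large $k$ there are an integer $d$ and an instance with capacity $k$ and contexts of size at most $d$ such that
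\[
 \dett=d,\qquad \late\le\frac{2+o(1)}{\sqrt k}\,d .
\]
Here $o(1)$ tends to zero as $k\to\infty$. Thus every deterministic recorder identifies the fact completely on some context of size $d$.

\lead{Proof} Put $q=\lceil\sqrt k\rceil$ and $m=k-k^{2/3}$, and let $M$ be large in terms of $k$. A \emph{line} in $[M]^q$ is obtained by fixing all coordinates but one. For $P\subseteq[M]^q$ let $v(P)$ be the sum over $j$ of the number of values that coordinate $j$ takes on $P$. We first find $V\subseteq[M]^q$ with three properties:
\begin{equation}
 n\ge(1-o(1))kM^{q-1},\qquad
 |V\cap\text{line}|\le k,\qquad
 v(P)\ge|P|\quad(P\subseteq V,\ |P|\le k).\label{eq:table}
\end{equation}
Select each point independently with probability $m/M$. Given that $x$ is selected, the number of other selected points on a fixed line through $x$ has mean at most $m$. It reaches $k$ with probability at most $\exp(-k^{1/3}/3)$. Delete all points on lines with more than $k$ selected points. The expected number remaining is at least $(1-q\exp(-k^{1/3}/3))\,mM^{q-1}$.

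For $s\le k$ there are $O_k(M^v)$ sets $P$ with $|P|=s$ and $v(P)=v$. Indeed, the coordinate values can be chosen in $O_k(M^v)$ ways, and they leave $O_k(1)$ choices for $P$. Each such set is selected with probability $(m/M)^s$. The expected number of selected sets with $v(P)<|P|\le k$ is therefore $O_k(1/M)$. Delete a point from each of them. Some outcome satisfies (\ref{eq:table}).

For $j\in[q]$ and $c\in[M]$ let $V_{j,c}=\{x\in V:x_j=c\}$. Put $d=\lceil n/(qM)\rceil$. The contexts are the nonempty sets of at most $d$ facts contained in some $V_{j,c}$. Every $k$-partition satisfies
\[
 \sum_{j,c}\PP(V_{j,c})=\sum_{P\in\PP}v(P)\ge n .
\]
One of the $qM$ classes therefore meets at least $d$ parts. Choosing one fact of that class from each of $d$ parts gives a context with score $d$. No context has a larger score, so $\dett=d$.

The randomized recorder chooses $i\in[q]$ uniformly and publishes the line through the fact in direction $i$. It is admissible by (\ref{eq:table}), and each possible receipt has probability $1/q$. A context inside $V_{j,c}$ meets at most $M^{q-2}$ lines in each direction $i\ne j$. It meets at most $d$ lines in direction $j$. Since $d\ge(1-o(1))kM^{q-2}/q$,
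\[
 \frac{\late}{d}\le\frac{M^{q-2}}d+\frac1q\le(1+o(1))\frac qk+\frac1q=\frac{2+o(1)}{\sqrt k}.
\]
\done

\section{One partition for every context}\label{sec:upper}
The example is extremal, including its constant. The partition below depends only on the channel, so it serves every family of contexts.

\lead{Theorem 2} For each $\varepsilon>0$ there is $k_0$ with the following property. If $k\ge k_0$ and $W$ is an admissible channel on any finite set $V$, then some $k$-partition satisfies
\[
 \PP(e)\le\left(\tfrac12+\varepsilon\right)\sqrt k\,L_1(W,e)
 \qquad\text{for every nonempty }e\subseteq V .
\]

\lead{Corollary 1} The supremum of $\dett/\late$ over all instances with capacity $k$ is $(1/2+o(1))\sqrt k$ as $k\to\infty$.

\medskip
The corollary combines Theorems~1 and~2. Since also $\dett\le\lceil n/k\rceil$, the ratio is $O(n^{1/3})$ on every instance.

The proof of Theorem~2 cannot use a union bound over contexts, because $n$ is unrestricted. We first make the channel locally sparse. We then open a small random share of the receipts and let each fact choose an open one. A set that meets too many parts will be detected from a small subset of it, and the local lemma will exclude all such subsets together.

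\subsection{A local lemma for connected sets}
\lead{Lemma 1} Let $H$ be a finite graph of maximum degree at most $\Delta$, where $\Delta\ge2$. For each nonempty connected vertex set $T$ let $B_T$ be an event of probability at most $\Delta^{-5|T|}$. Suppose $B_T$ is independent of the collection of all $B_{T'}$ for which $T'$ neither meets $T$ nor has an edge to it. Then with positive probability no $B_T$ occurs.

\lead{Proof} The Lov\'asz local lemma \cite[Ch.~5]{AS} gives the conclusion if there are numbers $y_T\in[0,1)$ with $\Pr(B_T)\le y_T\prod(1-y_{T'})$. The product runs over the other connected sets that meet $T$ or have an edge to it. Take $y_T=\Delta^{-4|T|}$. A vertex lies in at most $\Delta^{2j-2}$ connected sets of size $j$, because a walk of length $2j-2$ traverses a spanning tree. Hence
\[
 \sum y_{T'}\le(\Delta+1)|T|\sum_{j\ge1}\Delta^{-2j-2}\le|T|/4 .
\]
As $1-y\ge4^{-y}$ for $0\le y\le1/2$, the product is at least $4^{-|T|/4}\ge\Delta^{-|T|}$.\done

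\subsection{Reducing the number of receipts at each fact}
An \emph{$a$-cover} is a finite indexed family of subsets of $V$, called members, such that each member has size at most $k$ and each fact lies in exactly $a$ members. Equal sets with different indices are different members. Its score is
\[
 f(e)=\frac1a\,\#\{\text{members that meet }e\}.
\]
This function is monotone and satisfies $f(e)\ge|e|/k$. Let $G$ be the graph that joins two facts when some member contains both. Then $f(e)$ is the sum of $f$ over the connected components of $G[e]$. If a family has \emph{at least} $a$ members at every fact, we can trim it to an $a$-cover by deleting facts from surplus members. Trimming cannot increase the number of members that meet a set.

\lead{Lemma 2} For all sufficiently large $k$ and every admissible $W$ there is an $a$-cover with $k^4\le a<2k^4$ such that $f(e)\le\exp(14/k)L_1(W,e)$ for every nonempty $e\subseteq V$.

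\lead{Proof} Suppose $W$ has $b$ receipts, and let $a_0\ge\max(k^4,kb)$ be a power of two. For each receipt $r$ and integer $j\ge0$ take the set $\{x:a_0W(r\mid x)>j\}$ if it is nonempty. A fact $x$ lies in $\sum_r\lceil a_0W(r\mid x)\rceil\ge a_0$ of these sets. A set $e$ meets at most $a_0L_1(W,e)+b$ of them. Since $L_1\ge1$, trimming gives an $a_0$-cover with $f\le(1+1/k)L_1$.

Next we pass from a $2a$-cover with score $f$ to an $a$-cover, for any $a\ge k^4$. Put $\theta=a^{-1/4}$ and keep each member independently with probability $(1+\theta)/2$. For $T$ connected in $G$, let $B_T$ be the event that more than $(1+\theta)^2af(T)$ kept members meet $T$. If $T$ is a single fact, include in $B_T$ the event that fewer than $a$ kept members contain it. The mean of the count is $(1+\theta)af(T)$. The Chernoff bounds and $f(T)\ge|T|/k$ give
\[
 \Pr(B_T)\le2\exp\!\left(-\frac{\theta^2a|T|}{3k}\right)\le2\exp\!\left(-\frac{a^{1/4}|T|}3\right)\le(2ak)^{-5|T|}
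\]
for large $k$. The graph $G$ has maximum degree at most $2ak$, and $B_T$ depends only on the members that meet $T$. Lemma~1 supplies an outcome with no bad event. After trimming, its score is at most $(1+\theta)^2f$ on connected sets. Summing over components gives the same bound on all sets.

Halve until $a<2k^4$. The logarithm of the total loss is at most $1/k+(2/k)\sum_{i\ge0}2^{-i/4}\le14/k$.\done

\subsection{The random partition}
Fix the cover from Lemma~2, with its score $f$ and graph $G$. Fix $0<\delta\le1/20$. From now on $k$ is sufficiently large in terms of $\delta$ alone. Put
\[
 g=\frac{\sqrt k}2,\qquad \ell=k^{1/10},\qquad h=k^{1/5},\qquad
 \eta=\frac{\ln^2k}{\sqrt k},\qquad \kappa=\frac1{1-\delta}.
\]
\emph{Open} each member independently with probability $\ell/a$. Independently, each fact puts the members containing it in a uniformly random order. A fact that lies in fewer than $(1-\delta)\ell$ open members is \emph{stranded}. Every other fact $x$ chooses its first open member $A(x)$. If no fact is stranded, grouping facts by their choices gives a $k$-partition $\PP$.

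Let $x_1,\ldots,x_s$ be distinct facts and let $A_i\ni x_i$ be distinct members. These members are all open with probability $(\ell/a)^s$. Given the open members, the choices are independent, and a fact chooses a specified member with probability at most $\kappa/\ell$. Therefore
\begin{equation}
 \Pr[A(x_i)=A_i\text{ for all }i]\le(\kappa/a)^s.\label{eq:spread}
\end{equation}
Call a set of facts \emph{scattered} if its facts are not stranded and choose distinct members. Our aim is to bound the size of every scattered set $S$ by about $gf(S)$.

A \emph{seed} is a nonempty set $T$ with $|T|\le f(T)/\eta$. Every single fact is a seed. Fix a seed and write $u=f(T)$. The following objects depend on $T$ but not on the random choices. A member is \emph{old} if it meets $T$ and \emph{new} otherwise. The \emph{container} $C$ is the set of facts that lie in at most $\eta a$ new members. It contains $T$, and each of its facts lies in an old member. Counting incidences with the $au$ old members gives
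\begin{equation}
 |C|\le\frac{ku}{1-\eta}\le\kappa ku.\label{eq:container}
\end{equation}
A new member is \emph{heavy} if it contains more than $h$ facts of $C$. It is \emph{light} if it contains between $1$ and $h$ of them. There are at most $\eta a|C|/h$ heavy members. For $x\in C$ let $p_xa$ be the number of light members containing $x$, so that $p_x\le\eta$. A subset of $C$ is \emph{light} if it is scattered and all its facts choose light members. Subsets of a light set are light. By (\ref{eq:spread}), every fixed $I\subseteq C$ satisfies
\begin{equation}
 \Pr[I\text{ is light}]\le\prod_{x\in I}\kappa p_x.\label{eq:light}
\end{equation}

\subsection{Three unlikely events}
The weight $b_x=\max(0,1-gp_x)$ is the gain from adding $x$ to a scattered set, after charging $g$ times the score of its light members. The constant in Theorem~2 comes from the inequality
\begin{equation}
 p_xb_x\le\frac1{4g}=\frac gk .\label{eq:quarter}
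\end{equation}

\lead{Lemma 3} Let $T$ be a seed and $N\ge gu$ an integer. Each of the following events has probability at most $\exp(-\delta^2N/2)$.
\begin{enumerate}
\item[(i)] More than $\delta N$ open members are old or heavy.
\item[(ii)] Some light set $I$ has $\sum_{x\in I}b_x>\kappa^3gu+\delta N$.
\item[(iii)] Some light set is a disjoint union $I_1\cup I_2$ with $|I_1|\le N$ and $|I_2|=\lceil\delta N\rceil$, where every fact of $I_2$ lies in at least $\delta a/g$ light members that meet $I_1$.
\end{enumerate}

\lead{Proof} From $N\ge gu$ and (\ref{eq:container}) we get $u\le2N/\sqrt k$ and $\eta|C|\le4N\ln^2k$.

For (i), the number of open members that are old or heavy has mean at most
\[
 \ell\left(u+\eta|C|/h\right)\le N\left(2k^{-2/5}+4k^{-1/10}\ln^2k\right)\le\delta N/9 .
\]
The third Chernoff bound gives probability at most $3^{-\delta N}$.

For (ii), let $Y$ be the sum of $\prod_{x\in I}\delta b_x$ over all light sets $I$, including the empty set. Equations (\ref{eq:light}), (\ref{eq:quarter}) and (\ref{eq:container}) give
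\[
 \E Y\le\prod_{x\in C}(1+\delta\kappa p_xb_x)\le\exp(\delta\kappa|C|g/k)\le\exp(\delta\kappa^2gu).
\]
If $I$ is light, all its subsets contribute to $Y$. Since $\ln(1+z)\ge z/\kappa$ for $0\le z\le\delta$,
\[
 Y\ge\prod_{x\in I}(1+\delta b_x)\ge\exp\Big(\frac\delta\kappa\sum_{x\in I}b_x\Big).
\]
On event (ii) this exceeds $\exp(\delta\kappa^2gu+\delta^2N/\kappa)$. Markov's inequality and $\kappa\le2$ give the bound.

For (iii), fix $I_1\subseteq C$ with $|I_1|\le N$. At most $N\eta a$ light members meet $I_1$, and each contains at most $h$ facts of $C$. Hence at most $F=N\eta hg/\delta$ facts are eligible for $I_2$. Put $s=\lceil\delta N\rceil$. There are at most $(3F/s)^s$ choices of $I_2$, and each has $\prod_{x\in I_2}\kappa p_x\le(2\eta)^s$. The sum of these products is at most
\[
 \left(6\eta^2hg/\delta^2\right)^s=\left(3\delta^{-2}k^{-3/10}\ln^4k\right)^s\le k^{-\delta N/4}.
\]
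The sum over $I_1$ satisfies
\[
 \sum_{|I_1|\le N}\ \prod_{x\in I_1}\kappa p_x
 \le(\ln k)^{2N}\prod_{x\in C}\Big(1+\frac{2p_x}{\ln^2k}\Big)
 \le(\ln k)^{2N}\exp(8N).
\]
By (\ref{eq:light}) the probability of (iii) is at most the product of the last two bounds. For large $k$ that product is at most $\exp(-N)$.\done

\subsection{Counting the parts that meet a context}
\lead{Proof of Theorem 2} Let $H$ join two facts whose distance in $G$ is at most three. Its maximum degree is at most $\Delta=(ak)^3\le8k^{15}$. For a seed $T$ that is connected in $H$, let $B_T$ be the event that (i), (ii) or (iii) occurs for some integer $N\ge gf(T)$. If $T$ is a single fact, include the event that it is stranded, which has probability at most $\exp(-\delta^2\ell/2)$. For other connected sets let $B_T$ be empty.

A seed has $gf(T)\ge g\eta|T|=\frac12|T|\ln^2k$. Summing Lemma~3 over $N$ therefore gives $O_\delta(\exp(-\frac14\delta^2|T|\ln^2k))$. It follows that $\Pr(B_T)\le\Delta^{-5|T|}$ for large $k$. The event $B_T$ is determined by the coins of the members that meet its container and by the orders drawn at the facts of that container. The container lies within distance one of $T$ in $G$. If two seeds are at distance at least four in $G$, no member meets both containers, so their events use disjoint variables. Lemma~1 now supplies an outcome with no bad event. Fix it. No fact is stranded, so $\PP$ is defined.

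We claim that every scattered set $S$ satisfies
\begin{equation}
 |S|\le\frac{\kappa^3}{1-12\delta}\,gf(S).\label{eq:claim}
\end{equation}
Both sides add over components, so assume that $S$ is nonempty and connected in $G$. Put $N=|S|$. We may also assume $N\ge gf(S)$.

Start with $T=\varnothing$. While some fact of $S$ lies in more than $\eta a$ members that miss $T$, add that fact to $T$. Each step raises $f(T)$ by more than $\eta$. The final set $T$ is thus a seed, and its container includes $S$. Every fact of $S$ is within distance one of $T$ and $S$ is connected in $G$, so $T$ is connected in $H$. With $u=f(T)\le f(S)$ we have $N\ge gu$. None of (i), (ii), (iii) occurs for this $T$ and $N$.

Let $I$ consist of the facts of $S$ that choose light members. The other facts of $S$ choose distinct open members that are old or heavy. The failure of (i) gives $|I|\ge(1-\delta)N$.

Call $x\in I$ \emph{crowded} if it lies in at least $4\delta a/g$ light members that contain another fact of $I$. We show that fewer than $6\delta N$ facts are crowded. Put each fact of $I$ into $I_1$ independently with probability $1/2$. For a crowded $x$, each of its shared light members meets $I_1\setminus\{x\}$ with probability at least $1/2$. With probability at least $1/3$, at least a quarter of them do so. Independently, $x\notin I_1$ with probability $1/2$. For some choice of $I_1$, at least a sixth of the crowded facts therefore lie outside $I_1$ and in at least $\delta a/g$ light members that meet $I_1$. Since (iii) fails, there are fewer than $\delta N$ such facts.

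The set $I'$ of uncrowded facts of $I$ thus has $|I'|\ge(1-7\delta)N$. Each $x\in I'$ lies in at least $(p_x-4\delta/g)a$ light members that contain no other fact of $I$. These members are new, and they are different for different $x$. All old members also meet $S$. Hence
\[
 f(S)\ge u+\sum_{x\in I'}(p_x-4\delta/g),
 \qquad\text{so}\qquad
 g\sum_{x\in I'}p_x\le g(f(S)-u)+4\delta N .
\]
Use $1\le b_x+gp_x$ and the failure of (ii):
\[
 (1-7\delta)N\le|I'|\le\kappa^3gu+\delta N+g(f(S)-u)+4\delta N\le\kappa^3gf(S)+5\delta N .
\]
This proves (\ref{eq:claim}).

Finally, take any nonempty $e\subseteq V$ and choose one fact of $e$ from each part that meets it. The chosen facts form a scattered set $S\subseteq e$ with $|S|=\PP(e)$. By (\ref{eq:claim}), monotonicity of $f$ and Lemma~2,
\[
 \PP(e)\le\frac{\kappa^3\exp(14/k)}{1-12\delta}\cdot\frac{\sqrt k}2\,L_1(W,e).
\]
Choose $\delta$ small and then $k_0$ large.\done

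\section{What survives when a fact is recorded again?}\label{sec:repeat}
The deterministic optimum has a second meaning. It is the best guarantee available to a memoryless recorder that may be called arbitrarily often on one fact. Write $W_x$ for the law $W(\cdot\mid x)$.

\lead{Proposition 3} For every instance and every $t\ge1$,
\[
 \dett-n^2\exp\!\left(-\frac t{2n^2}\right)\le\rho_t\le\dett .
\]

\lead{Proof} Only the first inequality remains. Given an admissible $W$, join two facts when their laws are at total variation distance less than $1/n$. For a component $K$, summing along a spanning tree gives $\sum_r\min_{x\in K}W_x(r)\ge1-(n-1)/n>0$. The facts of $K$ share a receipt, so the components form a $k$-partition $\PP$. Facts $x,y$ in different components have $\sum_r\sqrt{W_x(r)W_y(r)}\le\sqrt{1-n^{-2}}$. The pointwise minimum of their $t$-fold laws therefore has mass at most $\exp(-t/(2n^2))$. Choose one fact of $e$ from each part that meets it. The maximum of finitely many nonnegative numbers is at least their sum minus the sum of their pairwise minima. Applying this to the chosen laws gives $L_t(W,e)\ge\PP(e)-n^2\exp(-t/(2n^2))$.\done

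Far fewer repetitions already remove most of the advantage.

\lead{Theorem 4} For every admissible $W$ and every $t\ge1$, some $k$-partition satisfies
\[
 \PP(e)\le16k^{2/t}(1+\ln n)\,L_t(W,e)\qquad\text{for every nonempty }e\subseteq V .
\]
Thus $\dett\le16k^{2/t}(1+\ln n)\rho_t$. For $t\ge\log_2k$ the factor is at most $64(1+\ln n)$.

\lead{Proof} We build the partition in rounds. Let $V'$ be the set of facts not yet assigned, and let $X$ be uniform on $V'$. Given $X$, draw $R_0,R_1,\ldots,R_t$ independently from $W_X$. In natural units, the quantities
\[
 I_j=I(X;R_0\mid R_1,\ldots,R_j)=H(R_0\mid R_1,\ldots,R_j)-H(R_0\mid X)
\]
are nonincreasing in $j$. The chain rule and exchangeability give $I_1+\cdots+I_t\le H(X\mid R_1)\le\ln k$. Hence $I_t\le(\ln k)/t$.

Write $\mathbf R=(R_1,\ldots,R_t)$ and let $Q_{\mathbf R}$ be the conditional law of $R_0$ given $\mathbf R$. Put $Z=W_X(R_0)/Q_{\mathbf R}(R_0)$. Then $\E\ln Z=I_t$ and $\E[1/Z]\le1$. By Jensen's inequality $\E\ln(1+Z)=I_t+\E\ln(1+1/Z)\le I_t+\ln2$. A second application gives
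\[
 \E\frac1{1+Z}\ge2\beta,\qquad\text{where }\beta=\tfrac14k^{-1/t}.
\]

Attach an independent unit exponential variable $\xi_r$ to each receipt. For a law $P$ let $c(P)$ minimize $\xi_r/P(r)$ over the support of $P$. If $P(r)$ and $Q(r)$ are positive, integrating over $\xi_r$ gives the matching bound of Li and Anantharam \cite{LA}:
\[
 \Pr[c(P)=c(Q)=r]=\Big(\sum_{r'}\max\Big\{\frac{P(r')}{P(r)},\frac{Q(r')}{Q(r)}\Big\}\Big)^{-1}
 \ge\frac{P(r)}{1+P(r)/Q(r)} .
\]
Summing over $r$ shows that $c(W_X)=c(Q_{\mathbf R})$ with probability at least $2\beta$. Fix values of the $\xi_r$ for which this still holds. Call $x\in V'$ \emph{predictable} if the equality has probability at least $\beta$ given $X=x$. At least a fraction $\beta$ of $V'$ is predictable.

Group the predictable facts by the value of $c(W_x)$ and make these groups parts. Each lies in the support of one receipt, so it has size at most $k$. Suppose $e$ meets $s$ of the new parts, and choose a fact $x_i\in e$ from each. The sets $\{\mathbf r:c(Q_{\mathbf r})=c(W_{x_i})\}$ are disjoint. The $i$th has probability at least $\beta$ under $t$ draws from $W_{x_i}$. Therefore $L_t(W,e)\ge s\beta$.

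After $j$ rounds at most $n\exp(-\beta j)$ facts remain. There are at most $(1+\ln n)/\beta$ rounds, and each adds at most $L_t(W,e)/\beta$ to $\PP(e)$.\done

\lead{Corollary 2} Every instance satisfies
\[
 \dett\le16(1+\ln n)\,\late\exp\sqrt{8\ln k\,\ln\late}\,.
\]
In particular $\late\le2$ implies $\dett\le\exp(O(\sqrt{\ln n}))$.

\medskip
Indeed $L_t(W,e)\le L_1(W,e)^t$, so $\rho_t\le\late^t$. Apply Theorem~4 with $t=\lceil\sqrt{2\ln k/\ln\late}\,\rceil$. If $k=1$ take $t=1$, and if $\late=1$ let $t\to\infty$.

\section{A lattice on which the coins survive}\label{sec:lattice}
The table of Theorem~1 has at least exponentially many facts in $\sqrt k$, and its randomized factor is large. Two receipts in different directions also reveal its fact. The next example has none of these features. Its recorder adds noise to a lattice point, and its contexts are small subsets of unit cubes.

\lead{Theorem 5} Let $\sigma\ge9$ be odd and let $J\ge1$ be an integer. There is an instance with $n=(16\sigma)^{12\sigma J}$ and $k=(8\sigma)^{12\sigma J}$ such that
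\[
 \dett=2^J,\qquad \rho_t\le2^{6J\sqrt{t/\sigma}}\quad\text{for all }1\le t\le\sigma/9 .
\]

\lead{Proof} Put $D=12\sigma J$ and $V=[16\sigma]^D$. A \emph{cube} is a set $y+\{0,1\}^D$ with $y\in\mathbb Z^D$. The contexts are the nonempty sets of at most $2^J$ facts that lie in one cube.

For the deterministic bound we use the volume argument of \cite{VW}. A part $P$ meets exactly $|P+\{0,1\}^D|$ cubes. This number is the volume of $P+[0,2]^D$. The Brunn--Minkowski inequality for $P+[0,1]^D$ and $[0,1]^D$ bounds it below by
\[
 (|P|^{1/D}+1)^D\ge|P|\Big(1+\frac1{8\sigma}\Big)^D .
\]
Only $(16\sigma+1)^D$ cubes meet $V$. Summing over parts, some cube meets at least
\[
 \Big(\frac{16\sigma+2}{16\sigma+1}\Big)^D\ge\exp\frac D{17\sigma}=\exp\frac{12J}{17}\ge2^J
\]
parts. Choosing one of its facts from each of $2^J$ parts shows that $\dett=2^J$.

For the randomized bound put $s=\sigma^2$. Let the integer vector $Z$ have independent coordinates with law $\mathrm{Bin}(s-1,1/2)-(s-1)/2$. Let $W^0$ be the channel that publishes $x+Z$. Let $W$ do the same with $Z$ conditioned on $\|Z\|_1\le\sigma D$. The number of integer vectors in that ball is at most $2^D\binom{(\sigma+1)D}D\le(6(\sigma+1))^D\le k$, so $W$ is admissible. Each $|Z_i|$ has mean at most $\sigma/2$ and variance at most $\sigma^2/4$. By Chebyshev's inequality the conditioning discards probability at most $1/D$. Hence
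\[
 L_t(W,e)\le(1-1/D)^{-t}L_t(W^0,e)\le\exp(2t/D)\,L_t(W^0,e).
\]

Let $e$ be a context in $y+\{0,1\}^D$. Shift a receipt $r$ to the vector with coordinates $B_i=r_i-y_i+(s-1)/2$. Under $W^0$ and the fact $x$, the variable $B_i$ is $x_i-y_i$ plus a $\mathrm{Bin}(s-1,1/2)$ variable. Take independent $\mathrm{Bin}(s,1/2)$ coordinates as a reference law. The likelihood ratio of one coordinate is $1+\psi_i$ if $x_i-y_i=1$ and $1-\psi_i$ otherwise, where $\psi_i=(2B_i-s)/s$. Under the reference law $\psi_i$ is an average of $s$ independent signs. For $p\ge1$,
\[
 \E(1\pm\psi_i)^p\le\E\exp(\pm p\psi_i)\le\exp\frac{p^2}{2s}.
\]
The likelihood ratio $\Lambda_x$ of $t$ receipts is a product of $Dt$ independent factors of this kind. Therefore
\[
 L_t(W^0,e)=\E\max_{x\in e}\Lambda_x\le\Big(\sum_{x\in e}\E\Lambda_x^p\Big)^{1/p}
 \le\exp\Big(\frac{J\ln2}p+\frac{6Jtp}\sigma\Big).
\]
Take $p=\frac13\sqrt{\sigma/t}\ge1$. The exponent becomes $(3\ln2+2)J\sqrt{t/\sigma}$. Also $2t/D\le\frac1{18}J\sqrt{t/\sigma}$. The result follows from $3\ln2+2+\frac1{18}<6\ln2$.\done

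\lead{Corollary 3} Each of the following holds for instances with arbitrarily large $n$.
\begin{enumerate}
\item[(a)] For any fixed $t\ge1$, $\dett/\rho_t\ge n^{c/(t\ln2t)}$, where $c>0$ is an absolute constant.
\item[(b)] With $t$ of order $\ln k/(\ln\ln k)^3$, the ratio $\dett/\rho_t$ grows faster than every power of $\ln n$.
\item[(c)] For any fixed $\varepsilon>0$, $\late\le1+\varepsilon$ and $\dett\ge\exp\big(c_\varepsilon(\ln n/\ln\ln n)^{1/3}\big)$, where $c_\varepsilon>0$.
\end{enumerate}

\lead{Proof} With $\sigma=144t+1$, Theorem~5 gives $\dett/\rho_t\ge2^{J/2}=n^{1/(24\sigma\log_216\sigma)}$. Letting $J$ grow proves (a). For (b) take $J=\lceil\log_2^2t\rceil$ and let $t$ grow. Both $\ln k$ and $\ln n$ are then of order $t\ln^3t$. For (c) take $t=1$ and let $\sigma$ be the least odd integer exceeding $9+(6J/\log_2(1+\varepsilon))^2$. Then $\ln n=O_\varepsilon(J^3\ln2J)$ and $\dett=2^J$.\done

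Since $k\le n$, part (a) shows that the exponent in Theorem~4 cannot be lowered by more than a factor $O(\ln2t)$. Its case $t=1$ makes the integrality gap polynomial in the number of facts. Part (b) shows that $\log_2k$ is the right number of repetitions up to a factor $O((\ln\ln k)^3)$.

\section{Scope, prior results and remaining gaps}
\lead{What the recorder remembers} The codebook is public and the worst context is chosen with knowledge of it. The recorder keeps nothing between calls. A recorder that recognizes a repeated fact and returns its earlier receipt plays a different game, as does one with a long-term secret seed. We do not treat the readers in \cite{AA} that choose questions after seeing a receipt. Theorems~2 and~4 assert existence and make no claim about running time.

\lead{Why the examples have many contexts} Let $w$ be an optimal fractional cover from \cite[Thm.~1]{AA}. Open each support $A$ independently with probability $\min(1,w_A\ln4n)$. By the third Chernoff bound and a union bound, with probability at least $1/2$ every fact is covered and no context meets more than $6\late\ln4n+\log_2(4|\EE|)$ open supports. The gap is therefore $O(\log n)$ when there are polynomially many contexts. This standard argument gives no bound in terms of $k$ alone, and it is too weak when all subsets are allowed as contexts.

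\lead{Relation to prior work} The game and its randomized optimum are due to Alpay and Alpay \cite{AA}, who do not compare that optimum with the deterministic one. For a fixed channel, repeated observations are known to reveal exactly which facts have equal laws \cite{BPP}. Proposition~3 makes this uniform over channels. The closest lower bound is that of Vander Woude, Dixon, Pavan, Radcliffe and Vinodchandran \cite[Thm.~1.4]{VW}: in every partition of $\mathbb R^D$ into sets of outer measure at most one, some open $\ell_\infty$ ball of radius $\varepsilon$ meets at least $(1+2\varepsilon)^D$ parts. The deterministic half of Theorem~5 is a lattice form of their argument. The separation comes from restricting contexts to few points of a cube, which preserves that bound and lets noise succeed. Randomized rounding of Euclidean space was developed in \cite{KORW}. Hopkins and Moran \cite{HM} study the number of random bits needed by stable algorithms.

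Theorem~2 can be read as a statement about coverage functions. Sparsification \cite{KPS} approximates such a function closely with a number of weighted sets that is nearly linear in $n$. Here the sets must be disjoint and have unit weight. Universal set cover \cite{JLNRS} also fixes one assignment for all subsets. Its benchmark is the cheapest cover of the subset, and its loss is polynomial in $n$. We know of no earlier form of Theorem~1 or Theorem~2.

\lead{Origin of the methods} The random table is a multipartite version of the Linial--Meshulam complex \cite{LM}, cleaned by deletion. Repeated halving with the local lemma follows Alon \cite{Alon}. Seeds and containers go back to Kleitman and Winston \cite{KW}. The sum over subsets in Lemma~3(ii) is the device of Schmidt, Siegel and Srinivasan \cite{SSS}. Theorem~4 combines the matching lemma of \cite{LA} with an information-increment argument of the kind used by Raghavendra and Tan \cite{RT}.

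\lead{What remains open} The dependence on $k$ for one receipt is settled to first order. Three other ranges are not closed. For $t$ receipts the best exponent of $k$ in Theorem~4 lies between $c/(t\ln2t)$ and $2/t$. In terms of $n$ alone, the largest gap lies between $n^c$ and $O(n^{1/3})$ for an absolute $c>0$. When $\late\le2$, the largest deterministic leakage lies between $(\log n)^{1/3-o(1)}$ and $O((\log n)^{1/2})$ bits.

\end{document}
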